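# Does Training Drive Residual Networks to Neural ODEs that Fit the Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Residual Network (ResNet) is known to stay close to a Neural ODE for all training times when its initial loss is small. Outside this perturbative regime, even the convergence of the loss to zero has been open. We obtain both properties for nonlinear ResNets with one weight matrix per block, such as LayerNorm–GELU–Linear blocks, trained with weight decay in the feature learning scaling. The labels and the initial loss are arbitrary. Our main result concerns the landscape: in a ball whose radius grows linearly with the width, every second-order stationary point has residuals at most proportional to the weight decay. The required width is polynomial and does not depend on the depth $N$. Gradient descent therefore nearly fits the data from almost every initialization of bounded size, and the trained weights are Lipschitz in depth even if the initial ones are independent. When the weight decay is proportional to the loss, gradient flow reaches zero loss exponentially fast. From almost every smooth initialization, the ResNet then stays within $O(1/N)$ of a Neural ODE at all training times. The same conclusion holds for memory-free training with the adjoint method.

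## 1 Introduction

**Problem setup.** We study the pre-activation ResNet (He et al., 2016) that maps an embedded input $x_0\in\mathbb R^d$ to $Bx_N\in\mathbb R^q$, where
$$x_{k+1}=x_k+\frac1N\theta_k\,\phi(x_k),\qquad k=0,\dots,N-1. \tag{1}$$
The nonlinearity $\phi:\mathbb R^d\to\mathbb R^m$ is, for instance, a normalization followed by an activation. All the matrices $\theta_k$ and the readout $B$ are trained. The associated Neural ODE (Chen et al., 2018) outputs $Bx(1)$, where
$$\frac{\mathrm dx}{\mathrm ds}=\theta(s)\,\phi(x(s)),\qquad x(0)=x_0. \tag{2}$$

Sander, Ablin and Peyré (2022) asked whether a trained ResNet discretizes such an equation. They proved that it does, uniformly in training time, when $\phi$ is the identity, the initial weights are smooth in depth and the initial loss is small. Marion et al. (2024) treated nonlinear blocks, again with a small initial loss in the long-time result.

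A small loss keeps the weights in a region where a Polyak–Łojasiewicz (PL) inequality holds. With general labels, training may leave this region. The network may then bring the features of two samples together in its last layers, and damp the gradient before it reaches the first ones. The gradient is then tiny although the loss is large. Thus the long-time question of Sander et al. leads to the problem of global convergence for deep networks that learn features.

We show that, with weight decay and enough width, stationary points of this kind are always unstable. Our contributions are as follows.

- In Section 3, we bound the residuals at every second-order stationary point in a large ball (Th. 1). The bound is deterministic and holds at every depth. The only structural condition on the data is linear independence of the input features $\phi(x_0^i)$. Nothing is assumed about the trained features or Jacobians.
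- In Section 4, we deduce convergence from almost every initialization. Constant weight decay gives an arbitrarily small loss (Th. 2) and creates smoothness in depth (Prop. 3). Weight decay proportional to the loss gives zero loss (Th. 3), and convergence to a limit Neural ODE at rate $1/N$, uniformly in depth and training time (Th. 4).
- In Section 5, we show that the memory-free adjoint method also trains these networks to zero loss at large depth (Prop. 4).

## 2 Background and related work

**Large depth limits.** Chizat (2025) and Chaintron et al. (2026) obtain quantitative ODE limits from independent initializations, over a bounded training horizon. Marion et al. (2024) treat smooth initializations over bounded horizons, and all times when the labels are small. Their blocks have two trained matrices, whereas our main results concern blocks with one.

**Global convergence.** Du et al. (2019) prove convergence for wide ResNets in the lazy regime, where features barely move (Chizat et al., 2019). Barboni et al. (2022) study the parameterization (2). Their convergence criterion, like that of Barboni et al. (2024), asks the initial loss to be small relative to a PL constant. Lu et al. (2020) and Ding et al. (2021) show that the limit of mean-field training is optimal, provided that it exists. Gassiat and Suciu (2024) prove global convergence for elliptic control systems, and for step-two nilpotent ones with Brownian initialization. Tsipory et al. (2026) use Langevin noise to preserve the tangent kernel of feedforward networks. Wang (2026) proves, for general architectures and almost every initialization, convergence to a neighborhood of a stationary point. We know of no earlier result giving zero loss from almost every initialization of prescribed size for the networks (1) in the feature learning scaling.

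**Landscape of ResNets.** Hardt and Ma (2017) show that linear ResNets have no bad critical points near the identity. With one nonlinear block, local minima are at least as good as linear predictors (Shamir, 2018; Kawaguchi and Bengio, 2019). Yun et al. (2019) extend this to deep ResNets under two conditions on the critical point, one of which is that some direction is read by no block. They guarantee this one when the width exceeds the sum of the input dimensions of the blocks. Nguyen and Hein (2017) also assume rank conditions at the critical point.

The use of an unread direction in our proof is related to the argument of Yun et al. Combining rank deficiency with second-order conditions goes back to Burer and Monteiro (2005); see also Haeffele and Vidal (2017). In (1), however, the blocks may read every direction. Our argument uses directions that are transmitted almost isometrically, and compensates for the curvature that they encounter.

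**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. A contraction is a matrix of operator norm at most $1$. The parameters $w=(\theta,B)$ form a Hilbert space $\mathcal H_N$, with
$$\|w\|^2=\frac1N\sum_{k<N}|\theta_k|^2+|B|^2 .$$
The case $N=\infty$ refers to (2), with $\theta\in L^2([0,1])$. Gradients are taken in $\mathcal H_N$, which amounts to the usual multiplication of the learning rate of $\theta_k$ by $N$. A property holds for *almost every* $w$ if it holds almost surely under every Gaussian measure with full support in $\mathcal H_N$. For finite $N$, this means Lebesgue almost everywhere.

## 3 Second-order stationary points fit the data

We first describe the setting and then state the landscape theorem. All proofs are in appendix A.

### 3.1 Setting

Let $(x_0^i,y^i)_{i\le n}$ be the training set. Let $X_k$, $\Phi_k$ and $Y$ be the matrices with columns $x_k^i$, $\phi(x_k^i)$ and $y^i$. The residual is $r=BX_N-Y$, with columns $r^i$. For $\lambda>0$ we set
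$$L(w)=\tfrac12|r|^2,\qquad F_\lambda(w)=L(w)+\tfrac\lambda2\|w\|^2 .$$

**Gradient.** Write $\Lambda_k^i=D\phi(x_k^i)$ and $T_k^i=I+\frac1N\theta_k\Lambda_k^i$. With $P_k$ the matrix with columns $p_k^i$, backpropagation reads
$$p_N^i=B^\top r^i,\qquad p_k^i=(T_k^i)^\top p_{k+1}^i,\qquad \nabla_{\theta_k}L=P_{k+1}\Phi_k^\top,\qquad \nabla_BL=rX_N^\top . \tag{3}$$

**Assumption 1.** The map $\phi$ is $\mathcal C^2$ and $1$-Lipschitz. There are $a\in(0,1]$ and $b\ge0$ such that, for all $x\in\mathbb R^d$ and $u\in\mathbb R^m$,
$$|D\phi(x)|^2\ge a\,d\,\|D\phi(x)\|_{\rm op}^2,\qquad |\nabla^2\langle u,\phi\rangle(x)|\le b\,|D\phi(x)|\,|u| .$$

The first inequality says that $\phi$ responds to a fixed fraction of the directions. Common blocks satisfy the assumption.

**Proposition 1 (Examples).** *Let $\sigma\in\mathcal C^2(\mathbb R)$ act entrywise, with $|\sigma'|\le1$ and $\sigma''$ bounded. Assumption 1 holds, with $a$ and $b$ depending only on $\sigma$, in the following cases.*

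1. *$\phi(x)=d^{-1/2}\sigma(\sqrt d\,x)$ and $\inf|\sigma'|>0$.*
2. *$\phi(x)=d^{-1/2}\sigma(\sqrt d\,\mathrm{LN}(x))$, $d\ge32$, and $\sigma'$ has no zero in $[-\frac12,4]$. Here $\mathrm{LN}(x)=\Omega x/\sqrt{1+|\Omega x|^2}$ is layer normalization, and $\Omega$ subtracts the mean of the coordinates.*

Up to a constant factor, the second case includes GELU, SiLU, softplus and tanh.

**Assumption 2.** For all $i$, $|x_0^i|\le1$ and $|\phi(x_0^i)|\le1$. Moreover, $\Phi_0^\top\Phi_0\succeq\kappa I$ for some $\kappa\in(0,1]$.

The inputs may lie in a low-dimensional subspace. For example, take $x_0^i=A\xi^i$, where the $\xi^i$ are pairwise non-parallel with norm $\frac12$, and $A$ is a fixed matrix with independent $\mathcal N(0,1/d)$ entries. For the blocks of Prop. 1, $\Phi_0^\top\Phi_0$ converges to a kernel matrix as $d\to\infty$. This matrix is positive definite when $\sigma$ is analytic and not a polynomial (Du et al., 2019). So $\kappa$ can be taken independent of $d$.

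**Scaling.** In these examples, $\sqrt d\,x_k$ has coordinates of order one, and it is read by $B/\sqrt d$, whose entries are of order $1/d$ when $|B|$ is of order one. This is the feature learning scaling of Yang and Hu (2021). Increasing $d$ does not make the loss small relative to the tangent kernel.

### 3.2 The landscape theorem

Assumptions 1 and 2 are in force for the network (1) throughout the paper. We set
$$\Gamma=\frac{128\,n}{\kappa^2}+b^2 .$$
A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. Any other critical point is a *strict saddle*.

**Theorem 1 (Landscape).** *Let $N\in\{1,2,\dots,\infty\}$ and $\lambda>0$. Let $w$ be a second-order stationary point of $F_\lambda$ such that*
$$a\,d\ \ge\ 6n+8\sqrt n\,\|w\| . \tag{4}$$
*Then, for every sample $i$,*
$$|r^i|^2\le\Gamma\,\lambda^2\,(1+\|w\|^2).$$

**Implication.** On a sublevel set $\{F_\lambda\le E\}$ we have $\lambda^2\|w\|^2\le2\lambda E$. At sufficient width, every critical point in this set is therefore either a strict saddle or a point with loss $O(\lambda)$. By comparison, the direct first-order estimate loses a factor $e^{C\|w\|}$, and is useless when $\|w\|$ is of order $\lambda^{-1/2}$. The proof also applies to any $\mathcal C^2$ loss of the outputs, such as cross-entropy, with $r^i$ the gradient with respect to the $i$-th output.

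Both the second-order condition and the skip connections are needed. If $YX_0^\top=0$, as for parity labels, then $w=0$ is critical with loss $\frac12|Y|^2$. For the plain network $x_{k+1}=\theta_k\phi(x_k)$ with $\phi(0)=0$ and $N\ge2$, the output is $O(\|w\|^3)$. The origin is then a strict local minimum for every $\lambda$ and every width.

**Idea of the proof.** Suppose that sample $i$ is badly fitted. We perturb the first layers, where the features are still independent, so that they add a small signal to the state of this sample only. We perturb the readout so that it detects the signal. The product of these two perturbations lowers the loss at second order.

The signal has to cross the whole network, whose Jacobians may have condition number $e^{C\|w\|}$. The next lemma provides many directions in which it does so.

**Lemma 1 (Almost isometric directions).** *Let $A_0,\dots,A_{N-1}\in\mathbb R^{d\times d}$, $J_0=I$ and $J_{k+1}=(I+A_k)J_k$. There is a matrix $Z$ such that, for all $0\le k\le N$,*
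$$\|J_kZ\|_{\rm op}\le1\qquad\text{and}\qquad\|J_kZ-I\|_*\le2\sum_{l<N}\|A_l\|_* .$$

At a critical point of $F_\lambda$, each $\theta_k$ has rank at most $n$. The sum in the lemma is then at most $\sqrt n\|w\|$, which is small compared with $d$.

The signal also meets the curvature of $\phi$. This contributes a term of unknown sign, linear in the backpropagated gradient $p_{k+1}^i$, which may be exponentially large. We let every layer read the signal as well. This adds a negative term that is quadratic in $p_{k+1}^i$, so the sum of the two is bounded above independently of $p_{k+1}^i$.

**Blocks with two matrices.** A simpler argument applies when each block reads its input through a trained matrix. Consider $x_0^i=A\xi^i$ and $x_{k+1}=x_k+\frac1NU_k\sigma(V_kx_k)$, where $\sigma$ is any $\mathcal C^2$ map. All matrices are trained, with $\|w\|^2=|A|^2+|B|^2+\frac1N\sum_k(|U_k|^2+|V_k|^2)$. Let $\Xi$ have columns $\xi^i$.

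**Proposition 2 (Two-matrix blocks).** *For this network, let $N<\infty$ and $d>n$. Every second-order stationary point of $F_\lambda$ satisfies*
$$L(w)\le\inf_W\ \tfrac12|W\Xi-Y|^2+\lambda\|W\|_* .$$

The loss is thus $O(\lambda)$ for linearly independent inputs. In Th. 1, by contrast, no linear predictor need fit the data.

## 4 Trained ResNets as discretization of Neural ODEs

From now on $\phi$ is real analytic. We fix arbitrary numbers $R_0>0$ and $L_0\ge\frac12|Y|^2$. An initialization is *admissible* if $\|w(0)\|\le R_0$ and $L(w(0))\le L_0$. The variable $t$ denotes training time, and $s$ denotes depth.

### 4.1 Constant weight decay

We first consider the standard dynamics
$$\dot w=-\nabla L(w)-\lambda w . \tag{5}$$

**Theorem 2 (Convergence to a small loss).** *Let $R^2=R_0^2+2L_0/\lambda$, and suppose that $ad\ge6n+8\sqrt nR$. For every $N\le\infty$ and almost every admissible initialization, the solution of (5) converges to a point $w_\infty$ with*
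$$L(w_\infty)\le n\Gamma\Big(\lambda L_0+\tfrac12\lambda^2(1+R_0^2)\Big).$$
*For finite $N$, the same holds for gradient descent on $F_\lambda$ with any sufficiently small constant step.*

Take the blocks of Prop. 1, bounded labels and independent $\mathcal N(0,1/d)$ initial weights. Then $R_0=O(\sqrt d)$ and $L_0=O(n)$ with high probability. With a suitable $\lambda$, a width of order $n^2/(\kappa\sqrt\varepsilon)$ gives a final loss at most $\varepsilon L_0$, at every depth.

Such initial weights have no regularity in depth. Training creates it.

**Proposition 3 (Emergence of smoothness).** *Let $N<\infty$. From any admissible initialization and at any width, the solution of (5) satisfies*
$$|\theta_k(t)|\le e^{-\lambda t}|\theta_k(0)|+C,\qquad |\theta_{k+1}(t)-\theta_k(t)|\le C(1+t)e^{-\lambda t}\max_l|\theta_l(0)|+\frac CN ,$$
*where $C$ depends only on $n,\lambda,R_0,L_0$. For the limit weights, $\max_{i,k}|x_k^i-x^i(k/N)|\le C/N$, where $x^i$ solves (2) with the piecewise linear interpolation of these weights.*

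### 4.2 Zero loss and the infinite depth limit

A constant weight decay prevents exact interpolation. We therefore let it decrease with the loss:
$$\dot w=-\nabla L(w)-\lambda L(w)\,w . \tag{6}$$
Up to a change of time, this is the gradient flow of $Le^{\lambda\|w\|^2/2}$, which has the same zeros as $L$. Multiplicative penalties are used in inverse problems (van den Berg et al., 1999).

We suppose that $YY^\top\succeq\gamma^2I$ for some $\gamma>0$. For scalar outputs, this only says that $Y\neq0$.

**Theorem 3 (Convergence to zero loss).** *Choose $\lambda$ small enough that*
$$n\Gamma L_0\,\lambda\,(2+\lambda R_0^2)\le1,\qquad \lambda\log\frac{32\,n\sqrt{2L_0}}{\kappa\gamma}\le1 . \tag{7}$$
*Let $R=R_0+30/\lambda$. Suppose that $ad\ge6n+8\sqrt nR$ and $4(R+1)^2\le N\le\infty$. For almost every admissible initialization, the solution of (6) stays in $\{\|w\|\le R+1\}$ and converges to a point of zero loss. The loss tends to zero exponentially fast.*

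The width and the depth required are polynomial in $n$, $1/\kappa$, $L_0$ and $\log(1+1/\gamma)$, both for $R_0=O(1)$ and for $R_0=O(\sqrt d)$. The limit satisfies $Y-BX_0=B(X_N-X_0)$, hence
$$|X_N-X_0|\ge\frac{\min_W|WX_0-Y|}{R+1}.$$
From a small initialization and for nonlinear labels, the features thus move by an amount that does not vanish as $d\to\infty$.

Theorems 2 and 3 combine Th. 1 with the next lemma. Both flows have the form $\dot w=-\chi\nabla G$. For (5), $(G,\chi)=(F_\lambda,1)$. For (6), $(G,\chi)=(\log L+\frac\lambda2\|w\|^2,L)$ on $\{L>0\}$.

**Lemma 2 (Limits of trajectories).** *Let $N\le\infty$.*

1. *A bounded trajectory along which $\inf\chi>0$ converges to a critical point of $G$.*
2. *For almost every initialization, the trajectory does not converge to a strict saddle of $G$.*

The lemma is classical for finite $N$. For $N=\infty$ we use a Łojasiewicz–Simon inequality, as Scagliotti (2023) does for penalized control problems.

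We now compare different depths. We identify $(\theta_k)$ with the step function $s\mapsto\theta_{\lfloor Ns\rfloor}$, and set $\|w\|_\infty=\sup_{s<1}|\theta(s)|+|B|$.

**Theorem 4 (Limit Neural ODE).** *Let $\lambda$ and $d$ be as in Th. 3. Let $w(0)\in\mathcal H_\infty$ be admissible, Lipschitz in $s$, and outside the exceptional set of Th. 3. Let $w(t)$ solve (6). Let $w^N(t)$ solve (6) at depth $N$, from $\theta_k^N(0)=\theta(k/N,0)$ and the same readout.*

*Then $\theta(s,t)$ is Lipschitz on $[0,1]\times\mathbb R_+$, and $w(t)$ converges in $\|\cdot\|_\infty$ to a Neural ODE that interpolates the data. There are $C,c,N_0>0$ such that, for all $N\ge N_0$ and $t\ge0$,*
$$\|w^N(t)-w(t)\|_\infty\le\frac CN,\qquad L(w^N(t))\le Ce^{-ct}.$$
*The hidden states of the ResNet are within $O(1/N)$ of those of the Neural ODE, uniformly in depth, in training time and over bounded sets of inputs.*

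The exceptional set is avoided almost surely when $B(0)$ is Gaussian and $\theta(\cdot,0)$ is an independent Gaussian cosine series with positive, rapidly decreasing variances. Theorem 4 gives the conclusion of Theorem 1 of Sander et al. (2022) for the dynamics (6), with nonlinear blocks and an arbitrary initial loss.

## 5 Adjoint Method in Residual Networks

To avoid storing activations, Sander et al. (2022) reconstruct them during the backward pass by
$$\tilde x_N=x_N,\qquad \tilde x_k=\tilde x_{k+1}-\tfrac1N\theta_k\phi(\tilde x_{k+1}).$$
Replacing $x_k$ by $\tilde x_k$ in (3) gives an approximate gradient $\tilde\nabla L$. They bound its error at fixed weights. We show that these errors do not accumulate during training.

**Proposition 4 (Memory-free training).** *Theorem 4 remains true if the depth-$N$ network is trained by $\dot w=-\tilde\nabla L(w)-\lambda L(w)w$.*

The reason is that $\tilde\nabla L-\nabla L=O(|r|/N)$, and $|r|$ is integrable in time.

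## Conclusion, limitations and future works

For the ResNets (1), weight decay and polynomial width turn the badly fitting critical points that training can reach into strict saddles. This gives global convergence in the feature learning scaling, and a Neural ODE limit valid at all training times.

Our proofs need weight decay, and leave open the case $\lambda=0$. For blocks with two trained matrices, we only compare with linear predictors. We do not bound the time spent near saddles. The constants of Th. 4 depend on the initialization, and our bound on the final convergence rate is exponentially small in $R$. Polynomial time guarantees and generalization bounds are natural next questions.

# APPENDIX

## A Proofs

We begin with two estimates used throughout. Let $\tau_k=\frac1N\sum_{l<k}|\theta_l|$, so that $\tau_k\le\sqrt{k/N}\,\|w\|$. Since $|\phi(x_k^i)|\le1+|x_k^i-x_0^i|$, induction gives
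$$1+|x_k^i-x_0^i|\le e^{\tau_k},\qquad |x_k^i|,\ |\phi(x_k^i)|\le e^{\|w\|},\qquad |p_k^i|\le e^{\|w\|}|p_N^i| . \tag{8}$$
Set $s_0=(1+16n\|w\|^2/\kappa)^{-1}$ and $K=\lceil Ns_0\rceil\in\{1,\dots,N\}$. For $k<K$ we have $\tau_k\le\frac14\sqrt{\kappa/n}$. Hence $\|\Phi_k-\Phi_0\|_{\rm op}\le\sqrt n(e^{\tau_k}-1)\le\sqrt\kappa/2$, and
$$\Phi_k^\top\Phi_k\succeq\tfrac\kappa4I\qquad(k<K). \tag{9}$$
The same estimates hold for $N=\infty$, with (9) valid for $s\le s_0$.

### A.1 Proof of Prop. 1

In the first case, let $c=\inf|\sigma'|$. The matrix $D\phi$ is diagonal with entries of modulus in $[c,1]$. The Hessian of $\langle u,\phi\rangle$ is $\sqrt d\,\mathrm{diag}(u_j\sigma''(\sqrt d\,x_j))$. We can take $a=c^2$ and $b=\sup|\sigma''|/c$.

In the second case, let $c=\min_{[-1/2,4]}|\sigma'|$, $h=(1+|\Omega x|^2)^{-1/2}\le1$ and $\bar x=\mathrm{LN}(x)$. Differentiation gives
$$D\,\mathrm{LN}=h(\Omega-\bar x\bar x^\top),\qquad \nabla^2\langle v,\mathrm{LN}\rangle=-h^2\big[\Omega v\bar x^\top+\bar x(\Omega v)^\top+\langle v,\bar x\rangle(\Omega-3\bar x\bar x^\top)\big].$$
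Their operator norms are at most $h$ and $4h^2|v|$. By the chain rule,
$$\|D\phi\|_{\rm op}\le h,\qquad |\nabla^2\langle u,\phi\rangle|\le(4+\sup|\sigma''|)\sqrt d\,h^2|u| .$$

The coordinates of $\sqrt d\,\bar x$ have mean zero and variance at most one. By Cantelli's inequality, a fraction at least $1-\frac45-\frac1{17}>\frac18$ of them lie in $[-\frac12,4]$. The symmetric matrix $\Omega-\bar x\bar x^\top$ is the identity on a subspace of codimension at most two. Therefore
$$|D\phi|^2\ge c^2h^2(d/8-2)\ge c^2h^2d/16 .$$
We can take $a=c^2/16$ and $b=4(4+\sup|\sigma''|)/c$. ∎

### A.2 Proof of lemma 1

We construct matrices $Z_k$ such that $J_kZ_k$ is a contraction, starting from $Z_0=I$. Given $Z_k$, take a singular value decomposition
$$W_k:=J_{k+1}Z_k=J_kZ_k+A_kJ_kZ_k=U\,\mathrm{diag}(s_j)\,V^\top .$$
Set $C_k=V\mathrm{diag}(1/\max(s_j,1))V^\top$ and $Z_{k+1}=Z_kC_k$. Then $C_k$ and $J_{k+1}Z_{k+1}=W_kC_k$ are contractions.

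Weyl's inequality gives $s_j\le1+s_j(A_k)$, where $s_j(A_k)$ is the $j$-th singular value of $A_k$. Hence
$$\|I-C_k\|_*\le\sum_j(s_j-1)_+=\|W_k-W_kC_k\|_*\le\|A_k\|_* .$$
It follows that $\|J_{k+1}Z_{k+1}-J_kZ_k\|_*\le2\|A_k\|_*$, and so $\|J_kZ_k-I\|_*\le2\sum_{l<k}\|A_l\|_*$.

Take $Z=Z_N$. Then $J_kZ=(J_kZ_k)C_k\cdots C_{N-1}$ is a product of contractions. Multiplying a contraction by $C_l$ changes it by at most $\|A_l\|_*$ in nuclear norm. Summing over $l\ge k$ proves the lemma. ∎

### A.3 Proof of Th. 1

Suppose first that $N<\infty$.

**1) The second variation.** Consider a direction $v=((\alpha_k),\beta)$. The derivatives $z_k^j$ of the states in this direction solve
$$z_0^j=0,\qquad z_{k+1}^j=T_k^jz_k^j+\tfrac1N\alpha_k\phi(x_k^j). \tag{10}$$
The second derivatives solve the same recursion with source $\frac1N\big(2\alpha_k\Lambda_k^jz_k^j+\theta_kD^2\phi(x_k^j)[z_k^j,z_k^j]\big)$. Pairing them with (3) gives
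$$\begin{aligned}\nabla^2F_\lambda[v,v]={}&\lambda\|v\|^2+\sum_j\Big(|\beta x_N^j+Bz_N^j|^2+2\langle r^j,\beta z_N^j\rangle\Big)\\&+\frac1N\sum_{j}\sum_{k<N}\Big(2\langle p_{k+1}^j,\alpha_k\Lambda_k^jz_k^j\rangle+\langle z_k^j,H_k^jz_k^j\rangle\Big),\end{aligned} \tag{11}$$
where $H_k^j$ is the Hessian of $\langle\theta_k^\top p_{k+1}^j,\phi(\cdot)\rangle$ at $x_k^j$.

**2) Directions that cross the network.** Fix a sample $i$, and omit its index from $p_k,\Lambda_k,T_k,H_k$. Stationarity reads $\lambda\theta_k=-P_{k+1}\Phi_k^\top$ and $\lambda B=-rX_N^\top$. These matrices thus have rank at most $n$. With $A_k=\frac1N\theta_k\Lambda_k$ we get
$$\sum_k\|A_k\|_*\le\frac{\sqrt n}N\sum_k|\theta_k|\le\sqrt n\,\|w\| .$$
Let $J_k$ and $Z$ be as in lemma 1. Let $Q$ be the orthogonal projector onto $\ker(BJ_NZ)$, which has codimension at most $n$. The matrices $E_k=J_kZQ$ are contractions, and
$$E_{k+1}=T_kE_k,\qquad BE_N=0,\qquad\|E_k-I\|_*\le2\sqrt n\|w\|+n .$$
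By (3), the vector $E_k^\top p_k$ does not depend on $k$. It vanishes at $k=N$, so
$$E_k^\top p_k=0\qquad\text{for all }k. \tag{12}$$

Expanding $|E_k-I|^2\ge0$ gives $\mathrm{tr}(I-E_kE_k^\top)\le2\,\mathrm{tr}(I-E_k)\le4\sqrt n\|w\|+2n$. Let $\Lambda$ be $\Lambda_k$ or $I_d$, and let $\Pi$ be an orthogonal projector whose kernel has dimension at most $n$. Since $I-E_kE_k^\top\succeq0$,
$$|\Pi\Lambda E_k|^2\ge|\Lambda E_k|^2-n\|\Lambda\|_{\rm op}^2\ge|\Lambda|^2-(4\sqrt n\|w\|+3n)\|\Lambda\|_{\rm op}^2\ge\tfrac12|\Lambda|^2 . \tag{13}$$
The last step uses (4) and Assumption 1.

**3) The perturbation.** For $k<K$, let $\psi_k$ be the $i$-th column of $\Phi_k(\Phi_k^\top\Phi_k)^{-1}$. Then $\langle\psi_k,\phi(x_k^j)\rangle=\delta_{ij}$, and $|\psi_k|^2\le4/\kappa$ by (9). Set $\psi_k=0$ for $k\ge K$.

For $k<N$, let $\Pi_k$ project onto the orthogonal complement of the range of $\Phi_k$. Let $\Pi_N$ project onto the orthogonal complement of the range of $X_N$. Given $\zeta\in\mathbb R^d$, put $t_k=\min(k/K,1)$, $z_k=t_kE_k\zeta$, and
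$$\alpha_k=\frac NK\,E_{k+1}\zeta\,\psi_k^\top-\frac1\lambda\,p_{k+1}(\Pi_k\Lambda_kz_k)^\top,\qquad\beta=-\frac1\lambda\,r^i(\Pi_Nz_N)^\top .$$

We have $\frac1N\alpha_k\phi(x_k^j)=\delta_{ij}(t_{k+1}-t_k)E_{k+1}\zeta$. Hence the solution of (10) is $z_k^i=z_k$, and $z_k^j=0$ for $j\ne i$. Three simplifications occur in (11).

- The outputs do not move at first order, because $\beta X_N=0$ and $BE_N=0$.
- The two terms of $\alpha_k$ are orthogonal, because $\Pi_k\psi_k=0$.
- The first term of $\alpha_k$ does not contribute to $\langle p_{k+1},\alpha_k\Lambda_kz_k\rangle$, by (12).

Therefore
$$\begin{aligned}0\le\nabla^2F_\lambda[v,v]={}&\frac{\lambda N}{K^2}\sum_{k<K}|E_{k+1}\zeta|^2|\psi_k|^2-\frac1\lambda|r^i|^2|\Pi_NE_N\zeta|^2\\&+\frac1N\sum_{k<N}t_k^2\Big(\langle E_k\zeta,H_kE_k\zeta\rangle-\frac1\lambda|p_{k+1}|^2|\Pi_k\Lambda_kE_k\zeta|^2\Big).\end{aligned}$$

**4) Averaging.** Take the expectation over $\zeta\sim\mathcal N(0,I_d)$. The first term contributes at most $4\lambda dN/(\kappa K)\le4\lambda d/(\kappa s_0)$. By (13), the second contributes at most $-d|r^i|^2/(2\lambda)$.

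For the third, set $\omega_k=|p_{k+1}|\,|\Lambda_k|$. Assumption 1 gives
$$\mathrm{tr}(H_kE_kE_k^\top)\le\sqrt d\,|H_k|\le\sqrt d\,b\,|\theta_k|\,\omega_k .$$
By (13), the expectation of the $k$-th parenthesis is at most
$$\sqrt d\,b\,|\theta_k|\,\omega_k-\frac{\omega_k^2}{2\lambda}\le\frac{\lambda d\,b^2}2|\theta_k|^2 .$$
Adding the three contributions and multiplying by $2\lambda/d$, we obtain
$$|r^i|^2\le\lambda^2\Big(\frac8{\kappa s_0}+b^2\|w\|^2\Big)=\lambda^2\Big(\frac8\kappa+\Gamma\|w\|^2\Big)\le\Gamma\lambda^2(1+\|w\|^2).$$

**5) Infinite depth.** Stationarity reads $\lambda\theta(s)=-P(s)\Phi(s)^\top$, so $A(s)=\theta(s)\Lambda(s)$ is continuous. Let $J'=AJ$ with $J(0)=I$. Apply lemma 1 to the Euler approximations of $J$, which converge uniformly. The resulting matrices $Z$ are contractions, and any limit point satisfies
$$\|J(s)Z\|_{\rm op}\le1,\qquad\|J(s)Z-I\|_*\le2\int_0^1\|A\|_*\qquad(0\le s\le1).$$
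Steps 1 to 4 then apply with integrals in place of the averages over $k$, with $s_0$ in place of $K/N$, and with $\min(s/s_0,1)$ in place of $t_k$. ∎

### A.4 Proof of Prop. 2

Let $P_k$ collect the gradients of $L$ with respect to the states at layer $k$. At a critical point, the ranges of $U_k$, $V_k^\top$ and $B^\top$ lie in those of $P_{k+1}$, $X_k$ and $X_N$ respectively.

Let $S$ be the range of $X_N$. It contains the range of $P_N=B^\top r$. Suppose that $S$ contains the ranges of $X_{k+1}$ and $P_{k+1}$. Then it contains, successively, those of $U_k$, $X_k$, $V_k^\top$ and $P_k$. By backward induction, this holds for all $k$.

Since $d>n$, there is a unit vector $e\perp S$, and $V_ke=0$, $Be=0$. For unit vectors $u,v$, replace $A$ by $A+\varepsilon ev^\top$ and $B$ by $B+\varepsilon ue^\top$. Every $X_k$ changes by exactly $\varepsilon ev^\top\Xi$, and the outputs change by $\varepsilon^2uv^\top\Xi$. The second-order condition gives $\langle u,r\Xi^\top v\rangle+\lambda\ge0$. Thus $\|r\Xi^\top\|_{\rm op}\le\lambda$. By convexity and $rX_N^\top=-\lambda B$,
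$$\tfrac12|W\Xi-Y|^2\ge L+\langle r,W\Xi-BX_N\rangle\ge L-\lambda\|W\|_*+\lambda|B|^2 .$$
This proves the claim. ∎

### A.5 Proof of lemma 2

**Regularity.** The loss is analytic on $\mathcal H_N$. For $N=\infty$, this follows from the analytic implicit function theorem applied to $x-x_0-\int_0^\cdot\theta\phi(x)=0$ in $\mathcal C([0,1];\mathbb R^d)$. Indeed, the derivative in $x$ is the identity minus a Volterra operator, and is invertible.

By (8), $\nabla L$ is bounded on bounded sets, so trajectories exist as long as they are bounded. For $N=\infty$, the gradient $P(s)\Phi(s)^\top$ has $s$-derivative bounded by $C|\theta(s)|$ on bounded sets. So $\nabla L$ maps bounded sets to bounded subsets of $H^1\times\mathbb R^{q\times d}$, which are precompact in $\mathcal H_\infty$. Its derivative $\nabla^2L$ is therefore compact. In all cases, $\nabla^2G$ is $\lambda I$ plus a compact operator.

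**1)** With $\mu(t)=\lambda\int_0^t\chi$, we have
$$w(t)=e^{-\mu(t)}w(0)-\int_0^te^{\mu(t')-\mu(t)}\,\nabla L(w(t'))\,\mathrm dt' . \tag{14}$$
As $\inf\chi>0$, the integral stays in a precompact set. The trajectory is thus precompact. After a change of time it is a gradient trajectory of $G$, so it has a critical accumulation point $w_*$.

We use the following Łojasiewicz–Simon inequality (Feehan and Maridakis, 2020). If $G$ is analytic near a critical point $w_*$ of a Hilbert space and $\nabla^2G(w_*)$ is Fredholm of index zero, then $\|\nabla G\|\ge c|G-G(w_*)|^{\vartheta}$ near $w_*$, for some $c>0$ and $\vartheta\in[\frac12,1)$.

If $G$ reaches $G(w_*)$, the trajectory is stationary. Otherwise, near $w_*$,
$$-\frac{\mathrm d}{\mathrm dt}(G-G(w_*))^{1-\vartheta}\ge c(1-\vartheta)\|\dot w\| .$$
Once the trajectory is close enough to $w_*$, its remaining length is too small for it to leave this neighborhood. It has finite length and converges to $w_*$.

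**2)** Let $w_*$ be a strict saddle. The linearized vector field $-\chi(w_*)\nabla^2G(w_*)$ is self-adjoint, and the top of its spectrum is an isolated eigenvalue $\eta>0$. Let $\mathcal U$ be its eigenspace, and let $\eta'\in[0,\eta)$ bound the rest of the spectrum from above. Choose a closed ball $O$ around $w_*$ on which the vector field differs from its linearization by a $\delta$-Lipschitz map, with $2\delta<\eta-\eta'$.

Write the difference of two trajectories in $O$ as $u+v\in\mathcal U\oplus\mathcal U^\perp$. When $\|u\|=\|v\|\neq0$,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}(\|u\|^2-\|v\|^2)\ge(\eta-\eta'-2\delta)\|u\|^2>0 .$$
Inside the cone $\mathcal C=\{\|u\|>\|v\|\}$, we have $\frac12\frac{\mathrm d}{\mathrm dt}\|u\|^2\ge(\eta-2\delta)\|u\|^2$. So a difference in $\mathcal C$ stays there and grows exponentially. Two trajectories that remain in $O$ forever cannot differ by an element of $\mathcal C$.

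By separability, the interiors of countably many such balls cover the strict saddles. It suffices to show that, for each ball $O$ and integer $T$, the Borel set $\mathcal Z$ of initializations whose trajectory lies in $O$ for all $t\ge T$ is null.

Fix a Gaussian measure with full support. Its Cameron–Martin space is dense, and translations by its elements preserve null sets (Bogachev, 1998). Let $w\in\mathcal Z$. The time-$T$ flow $\Psi$ is $\mathcal C^1$ near $w$, with invertible derivative. So there is a Cameron–Martin vector $h$ with $D\Psi(w)h\in\mathcal C$. On a small ball $O'$ around $w$, the vectors $D\Psi(\cdot)h$ stay in a ball contained in $\mathcal C$. By integration, $\mathcal Z\cap O'$ meets each line parallel to $h$ at most once.

The translates of $\mathcal Z\cap O'$ by real multiples of $h$ are thus pairwise disjoint. They cannot all have positive measure, so they are all null. Countably many balls $O'$ cover $\mathcal Z$. ∎

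### A.6 Proof of Th. 2

Since $F_\lambda$ decreases, $\|w(t)\|\le R$. By lemma 2, almost every admissible trajectory converges to a second-order stationary point, which satisfies (4). Theorem 1 gives $L\le\frac n2\Gamma\lambda^2(1+R^2)$, which is the claimed bound.

For gradient descent, modify $F_\lambda$ outside the ball of radius $R+1$ so that it is smooth with an $\ell$-Lipschitz gradient, for some $\ell$. Take a step size below $1/\ell$, and small enough that steps from the ball of radius $R$ have length at most one. By induction, $F_\lambda$ decreases and the iterates stay in the ball of radius $R$. They satisfy
$$F_\lambda(w_j)-F_\lambda(w_{j+1})\ge\tfrac12\|\nabla F_\lambda(w_j)\|\,\|w_{j+1}-w_j\| .$$
Bounded gradient iterates of an analytic function that satisfy this inequality converge (Absil et al., 2005). For a step size below $1/\ell$, the initial points attracted to strict saddles form a null set (Lee et al., 2019). We conclude as before. ∎

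### A.7 Proof of Prop. 3

Along (5), $\|w\|\le R$ and $|r|^2\le\lambda R^2$, with $R$ as in Th. 2. By (8), the vectors $p_k^i$ and $\phi(x_k^i)$ are bounded, so $|\nabla_{\theta_k}L|\le C$. Formula (14) gives the first inequality. Next,
$$\nabla_{\theta_{k+1}}L-\nabla_{\theta_k}L=(P_{k+2}-P_{k+1})\Phi_{k+1}^\top+P_{k+1}(\Phi_{k+1}-\Phi_k)^\top .$$
By (1) and (3), this has norm at most $\frac CN(|\theta_k|+|\theta_{k+1}|)$. Inserting this bound and the first inequality in (14) gives the second inequality.

The limit weights exist by lemma 2, and their interpolation is bounded by $C$ and $C$-Lipschitz. Since $\phi$ is $1$-Lipschitz, the Euler scheme (1) has local error at most $C/N^2$. The discrete Gronwall lemma concludes. ∎

### A.8 Proof of Th. 3

Write $\rho=|r|$ and $c_*=\kappa\gamma/(16n)$. Since $\sqrt{2L_0}\ge\gamma$, condition (7) implies $\lambda\le1$.

**1) A local PL inequality.** Let $M(w)=Dr(w)^*$. Thus $M(w)u$ is given by (3) with $u\in\mathbb R^{q\times n}$ in place of $r$, and $\nabla L=Mr$. We claim that, if $\rho\le\gamma/2$ and $N\ge4\|w\|^2$, then
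$$\|M(w)u\|\ge c_*e^{-4\|w\|}|u| . \tag{15}$$
Indeed, $|\theta_k|/N\le\|w\|/\sqrt N\le\frac12$. The singular values of $T_k^i$ are therefore at least $e^{-2|\theta_k|/N}$, and $|P_k|\ge e^{-2\|w\|}|B^\top u|$. This last bound also holds for $N=\infty$. By (9),
$$\|Mu\|^2\ge s_0\,\tfrac\kappa4\,e^{-4\|w\|}|B^\top u|^2 .$$
By (8), $\sqrt n\,e^{\|w\|}|B^\top u|\ge|(Y+r)^\top u|\ge\frac\gamma2|u|$. Finally, $s_0\ge\frac\kappa{16n}e^{-2\|w\|}$. These three inequalities give (15).

**2) A trapping region.** Let $\epsilon(\ell)=\frac{c_*}2e^{-5(\ell+1)}$, which is at most $\gamma/2$. Suppose that at some time $t_0$ we have $\ell:=\|w(t_0)\|\le R$ and $\rho(t_0)\le\epsilon(\ell)$. If $\rho(t_0)=0$, the trajectory is constant. Otherwise put $c=c_*e^{-4(\ell+1)}$. As long as $\|w\|\le\ell+1$ and $\rho\le\epsilon(\ell)$, (15) gives
$$\|\nabla L\|\ge c\rho,\qquad\|\lambda Lw\|\le\tfrac12\rho\,\epsilon(\ell)(\ell+1)\le\tfrac14\|\nabla L\| .$$
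Hence $\dot L\le-\frac34\|\nabla L\|^2$ and $\|\dot w\|\le\frac54\|\nabla L\|$. It follows that
$$\dot\rho\le-\tfrac34c^2\rho,\qquad\dot\rho\le-\tfrac35c\,\|\dot w\| .$$
So $\rho$ decreases, and the length travelled after $t_0$ is at most $5\epsilon(\ell)/(3c)<1$. Both conditions therefore persist forever. The weights converge, and the loss tends to zero exponentially fast.

**3) No escape to infinity.** The quantity $Le^{\lambda\|w\|^2/2}$ decreases along (6), so
$$L(w(t))\le L_0\,e^{-\lambda(\|w(t)\|^2-R_0^2)/2}. \tag{16}$$
If $\|w(t)\|=R$, then $\rho\le\sqrt{2L_0}\,e^{-15R/2}\le\epsilon(R)$, because (7) gives
$$\tfrac52R\ge\frac{75}\lambda\ge5+\log\frac{2\sqrt{2L_0}}{c_*}.$$
There are thus two possibilities. Either step 2 applies no later than the first time $\|w\|=R$, and the conclusion of the theorem holds. Or $\|w\|<R$ and $\rho\ge\epsilon(R)$ at all times.

**4) The second possibility is exceptional.** In that case, by lemma 2, the trajectory converges to a critical point $w$ of $G=\log L+\frac\lambda2\|\cdot\|^2$, with $L=L(w)>0$ and $\|w\|\le R$. It suffices to show that $w$ is a strict saddle of $G$.

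Put $\lambda'=\lambda L(w)$. Then $\nabla F_{\lambda'}(w)=0$, and
$$\nabla^2F_{\lambda'}(w)=L\,\nabla^2G(w)+\frac{\nabla L\otimes\nabla L}{L}.$$
If $\nabla^2G(w)\succeq0$, Th. 1 applies with $\lambda'$. Summing over the samples and dividing by $L$ gives
$$2\le n\Gamma\lambda^2L\,(1+\|w\|^2).$$
The function $F_{\lambda'}$ is convex in $B$, so $B$ minimizes it for fixed $\theta$. Comparing with $B=0$ gives $L\le\frac12|Y|^2\le L_0$. By (16),
$$L(1+\|w\|^2)\le L(1+R_0^2)+\frac2\lambda L\log\frac{L_0}L\le L_0\Big(1+R_0^2+\frac1\lambda\Big).$$
Hence $2\le n\Gamma L_0\lambda(2+\lambda R_0^2)$, which contradicts (7). ∎

### A.9 Proof of Th. 4 and Prop. 4

The comparison of residuals in step 4 follows the proof of lemma 2 of Sander et al. (2022). Constants do not depend on $N$ or $t$.

**1) The limit trajectory.** By Th. 3, $\|w(t)\|$ is bounded and $\rho(t)=|r(w(t))|$ decays exponentially. By (8), $\|\nabla L(w(t))\|_\infty\le C\rho(t)$. Formula (14) shows that $\|w(t)\|_\infty$ is bounded. Hence $\|\dot w\|_\infty\le C\rho$, and $w(t)$ converges in $\|\cdot\|_\infty$ to some $w_\infty$ with $r(w_\infty)=0$.

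The $s$-derivative of $\nabla_\theta L(w(t))$ is also bounded by $C\rho(t)$. Using (14) again, $\theta$ is Lipschitz in $(s,t)$.

**2) Consistency.** Denote by $r^N,M^N$ the maps $r,M$ at depth $N$. Let $\hat M^N$ be $M^N$ for Th. 4, and its version computed with the states $\tilde x_k$ for Prop. 4. Define
$$\mathcal M(w)u=M(w)u+\tfrac\lambda2\langle r(w),u\rangle w,\qquad\mathcal M^N(v)u=\hat M^N(v)u+\tfrac\lambda2\langle r^N(v),u\rangle v,$$
and set $\mathcal K=M^*\mathcal M$, $\mathcal K^N=(M^N)^*\mathcal M^N$. The dynamics read
$$\dot w=-\mathcal Mr,\quad\dot r=-\mathcal Kr,\qquad\qquad\dot w^N=-\mathcal M^Nr^N,\quad\dot r^N=-\mathcal K^Nr^N .$$

Let $v\in\mathcal H_N$ and $w$ range over a set that is bounded for $\|\cdot\|_\infty$. Then
$$|r^N(v)-r(w)|+\sup_{|u|\le1}\|\mathcal M^N(v)u-\mathcal M(w)u\|_\infty+\|\mathcal K^N(v)-\mathcal K(w)\|_{\rm op}\le C\Big(\|v-w\|_\infty+\frac1N\Big). \tag{17}$$
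To see this, note that the continuous states and adjoints driven by the step function $v$ are bounded and Lipschitz in $s$, and that $v$ is constant on each step. The recursions for $x_k$, $\tilde x_k$ and $p_k$ therefore have local errors $O(N^{-2})$, and global errors $O(N^{-1})$. Since $\phi$ is $\mathcal C^2$, Gronwall's lemma shows that the continuous states and adjoints are Lipschitz functions of the weights. This proves (17), and the same bound for the hidden states of inputs in a bounded set.

Set $e(t)=\|w^N(t)-w(t)\|_\infty+1/N$, so that $e(0)\le C/N$. For each fixed $T$, apply (17) and Gronwall's lemma up to the first time $e$ reaches $1$. This gives $e\le C_T/N$ on $[0,T]$ for all large $N$.

**3) Exponential decay at finite depth.** By (15), $\mathcal K(w_\infty)=M(w_\infty)^*M(w_\infty)$ is positive definite. By (17), there are $c,\delta>0$ such that, for large $N$,
$$\langle u,\mathcal K^N(v)u\rangle\ge c|u|^2\qquad\text{whenever }\|v-w_\infty\|_\infty\le\delta .$$
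As long as $w^N$ stays in this ball after a time $T$, we have
$$|r^N(t)|\le e^{-c(t-T)}|r^N(T)|,\qquad\|w^N(t)-w^N(T)\|_\infty\le C_1|r^N(T)|,$$
with $C_1$ independent of $T$. Fix $T$ such that $\|w(T)-w_\infty\|_\infty+C_1\rho(T)<\delta/2$. By step 2, for large $N$ the trajectory $w^N$ never leaves the ball after $T$. This proves the bound on the loss.

**4) Uniformity in time.** Let $\Delta=r^N-r$. For $t\ge T$,
$$\dot\Delta=-\mathcal K^N\Delta-(\mathcal K^N-\mathcal K)r,\qquad\text{so}\qquad\frac{\mathrm d}{\mathrm dt}|\Delta|\le-c|\Delta|+Ce\rho\quad\text{a.e.}$$
Integrating gives $c\int_T^t|\Delta|\le C/N+C\int_T^te\rho$. Moreover, $\dot w^N-\dot w=-\mathcal M^N\Delta-(\mathcal M^N-\mathcal M)r$. Therefore
$$e(t)\le e(T)+C\int_T^t\big(|\Delta|+e\rho\big)\le\frac CN+C\int_T^te\rho .$$
Since $\rho$ is integrable, Gronwall's lemma gives $\sup_te(t)\le C/N$. The bound on the hidden states follows from step 2. ∎
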